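# Instance-Optimal Parameter Recovery from Many Trajectories with the Exact Asymptotic Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential data often consists of $m$ independent trajectories of length $T$, drawn from a process that need not mix. Shekhtman, Zhou, Ziemann, Matni and Tu showed that a discretized maximum likelihood estimator (MLE) then recovers a $p$-dimensional parameter at the asymptotic rate, up to logarithmic factors. Their result uses a bound $B$ on normalized moments of the score and the Hessian. Without concavity of the log-likelihood, it requires $m\gtrsim T$.

We show that the same moment bounds yield the asymptotic error quantile itself, within a factor $1+\eta$ for any fixed $\eta>0$. For concave log-likelihoods, the exact MLE achieves this at confidence $1-\delta$ once $m\gtrsim B^2(p+1/\delta)$, with no covering number and no bound on the parameter set. A two-stage estimator achieves it for general families, with logarithmic dependence on $1/\delta$. We prove that $m\gtrsim T$ is unavoidable under the earlier hypotheses, and that it disappears when the moment bounds also hold along prefixes of gradually increasing information. Applications include mixtures of Markov chains, unstable linear systems with non-Gaussian noise, sinusoidal dynamics, and Poisson regression.

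## 1 Introduction

Text corpora, robot demonstrations and repeated experiments all consist of many independent sequences, each with strong internal dependence. A theory of learning from such data should say how accurate an estimate can be, and how many sequences are needed to reach that accuracy.

Asymptotics answers the first question. Let $\mathcal I(\theta)$ be the Fisher information of one trajectory, and let $\chi_p^2(\delta)$ be the upper $\delta$-quantile of the chi-square law with $p$ degrees of freedom. For a fixed regular model and all large $m$, an efficient estimator satisfies
$$
m\,\|\hat\theta-\theta_\star\|_{\mathcal I(\theta_\star)}^2\le(1+\eta)\,\chi_p^2(\delta)\qquad\text{with probability at least }1-\delta. \tag{1.1}
$$
By the local asymptotic minimax theorem [21, Ch. 8], the quantile cannot be lowered uniformly near an interior $\theta_\star$. When the information grows linearly in $T$, (1.1) gives a squared error of order $p/(mT)$.

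The second question needs a finite-sample analysis. The Hellinger localization framework of Shekhtman et al. [19] provides one without mixing assumptions. Its main guarantee replaces the right side of (1.1) by a multiple of a metric entropy, typically $p\log(mT/\delta)$, and concerns an MLE computed on a grid. Its authors ask how to treat the exact MLE, how to allow exponentially growing trajectories, and whether $m\gtrsim T$ is needed for non-concave likelihoods.

We prove (1.1) at finite sample sizes and address these three questions.

- **The exact MLE.** For concave log-likelihoods, the MLE satisfies (1.1) with $m$ linear in $p$. At smaller $\delta$, or at a boundary point, it satisfies a bound free of metric entropy (Theorem 3.3).
- **General families.** A sequence of tests followed by one corrected scoring step satisfies (1.1) with $m$ logarithmic in $1/\delta$ (Theorem 3.7).
- **The horizon.** Identifiability propagates from short prefixes to long ones, which removes the requirement $m\gtrsim T$ (Proposition 3.9). Without a further hypothesis such as ours, no estimator can avoid that requirement (Proposition 3.12).

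**Paper organization.** Section 2 discusses earlier work. Section 3 states and proves the general results, Section 4 applies them to four models, and Section 5 lists what remains open. Four lemmas that do not involve likelihoods are proved in Appendix A.

## 2 Related Work

The closest work is [19], whose setting and moment conditions we adopt. Section 3.1 recalls its guarantee. For the square loss, sharp rates from dependent data appear in [20, 24], and Zhou and Tu [23] give CLT-optimal bounds for linear system identification. These analyses rely on the least-squares structure.

Trajectories are i.i.d., so finite-sample likelihood theory also applies to them. Spokoiny's theory [18] requires exponential moments. Ostrovskii and Bach [16] require a self-concordant loss and sub-Gaussian tails. Logistic and Poisson regression are analyzed in [5] and [12], and we improve the dimension dependence of the latter in Section 4.4. Barnes and Dytso [1] prove sub-Gaussian concentration of a scalar MLE under a sub-Gaussian envelope. Ermakov [6] obtains sharp moderate deviations in fixed dimension, using score moments of order greater than $p$ for the multivariate MLE. Gupta, Lee and Price [8] obtain a sharp leading term for location families in terms of smoothed Fisher information. We know of no earlier proof of (1.1) for general families under fourth moments of the score with $m$ linear, or nearly linear, in $p$.

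Several of our tools are borrowed.

- Proposition 3.2 combines the expansion of the square-root density used in [19] with the self-concordance argument of [14].
- Proposition 3.5 extends Oliveira's PAC-Bayesian treatment of random quadratic forms [15] to random convex functions.
- Integrating the square root of the likelihood ratio is a standard device [22].
- The test-based selection rule is due to Le Cam and Birgé [11, 2], and one-step correction is due to Le Cam. Refinement over increasing horizons resembles iterative phase estimation [10].
- Fitting a vector to robust directional means follows Catoni and Giulini [4]. Counting clipped observations uniformly over directions follows Lugosi and Mendelson [13].
- Lemma A.4 uses Maurey's sampling argument, in the spirit of Kalton's work on almost linear maps [9].

## 3 Problem Setup and General Framework

**Notation.** We write $\|v\|_M^2=v^\top Mv$ and $a\wedge b=\min\{a,b\}$. The average over the observed trajectories is $\mathbb P_m$. The constants $c,C$ are positive and universal unless stated otherwise, and $C_\eta$ depends only on $\eta$. Throughout, $\eta\in(0,1)$, $\delta\in(0,1/2]$, and
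$$
q=\chi_p^2(\delta),\qquad n=p+\log(1/\delta).
$$
We use the standard facts $cn\le q\le Cn$ and $q\ge p-\sqrt{2p}$. The last holds because a median lies within one standard deviation of the mean.

### 3.1 Maximum Likelihood Estimation from Independent Trajectories

Let $\Theta\subseteq\mathbb R^p$ be closed and convex with nonempty interior. Let $p_\theta(z)$ be the density of a trajectory $z=z_{1:T}$ with respect to a measure $\mu$. For almost every $z$, we assume it is positive and $C^2$ in $\theta$ on a neighborhood of $\Theta$. We observe $m$ independent trajectories from $p_{\theta_\star}$, where $\theta_\star\in\Theta$. Put
$$
S_\theta=\nabla\log p_\theta,\qquad \mathcal I(\theta)=\mathbb E_\theta S_\theta S_\theta^\top,\qquad h_\theta=\sqrt{p_\theta},\qquad d_H(\theta,\theta')=\|h_\theta-h_{\theta'}\|_{L^2(\mu)}.
$$
We assume that $\mathcal I$ is locally bounded, and abbreviate $\|v\|_\theta=\|v\|_{\mathcal I(\theta)}$ and $\|v\|_\star=\|v\|_{\theta_\star}$. The family is *log-concave* if $\theta\mapsto\log p_\theta(z)$ is concave for almost every $z$.

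**Definition 3.1.** For $B\ge1$, let $\mathcal E=\{\theta:\|\theta-\theta_\star\|_\star\le1/(10B)\}$. The family is *$B$-regular* if, for all $\theta\in\Theta\cap\mathcal E$, we have $\mathcal I(\theta)\succ0$ and
$$
\mathbb E_\theta\langle v,S_\theta\rangle^4\le B^2\|v\|_\theta^4,\qquad \mathbb E_\theta\big(v^\top\nabla^2\log p_\theta\,v\big)^2\le B^2\|v\|_\theta^4\qquad(v\in\mathbb R^p).
$$

In the notation of [19], this says that $\max\{B_1^2,B_2\}\le B$ near $\theta_\star$.

**The existing guarantee.** Suppose $\mathcal I(\theta)\preceq\mathcal I_{\max}$ on $\Theta$. Let $\mathcal N_{\max}$ be the covering number of $\Theta$ in $\|\cdot\|_{\mathcal I_{\max}}$ at scale $\delta/(2\sqrt{2m})$. Theorem 3.6 and Proposition 3.9 of [19], combined in Section 3.4 there, show that the MLE over such a cover satisfies
$$
m\|\hat\theta-\theta_\star\|_\star^2\lesssim\log(\mathcal N_{\max}/\delta) \tag{3.1}
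$$
with probability $1-\delta$. Log-concave families need $m\gtrsim B^2\log(\mathcal N_{\max}/\delta)$, up to a further logarithmic term.

Other families must be *$(\gamma_1,\gamma_2)$-identifiable*, meaning that $d_H(\theta,\theta_\star)\le\gamma_1$ implies $\|\theta-\theta_\star\|\le\gamma_2d_H(\theta,\theta_\star)$. They need
$$
m\gtrsim\max\{\gamma_1^{-2},\,B^2\gamma_2^2\lambda_{\max}(\mathcal I_{\max})\}\log(\mathcal N_{\max}/\delta). \tag{3.2}
$$
The factor $\lambda_{\max}(\mathcal I_{\max})$ produces the requirement $m\gtrsim T$. Both cases also have a separate condition on the variation of $\mathcal I(\theta)$.

### 3.2 Local Geometry of a Regular Family

We first show that this separate condition follows from the moment bounds.

**Proposition 3.2.** *In a $B$-regular family, the following hold for $\theta,\theta'\in\Theta\cap\mathcal E$ and $v\neq0$.*

*(a) $\big|\log(\|v\|_\theta/\|v\|_\star)\big|\le2B\|\theta-\theta_\star\|_\star$.*

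*(b) $\big\|h_{\theta'}-h_\theta-\frac12\langle\theta'-\theta,S_\theta\rangle h_\theta\big\|_{L^2(\mu)}\le B\|\theta'-\theta\|_\star^2$, and $\mathbb E_\theta S_\theta=0$.*

*(c) $d_H(\theta,\theta')\le\|\theta-\theta'\|_\star$ and $d_H(\theta,\theta_\star)\ge\frac13\|\theta-\theta_\star\|_\star$.*

*Proof.* We have $\nabla h_\theta=\frac12h_\theta S_\theta$ and $\nabla^2h_\theta=h_\theta(\frac12\nabla^2\log p_\theta+\frac14S_\theta S_\theta^\top)$. Regularity and polarization give
$$
\|v^\top\nabla h_\theta\|_{L^2(\mu)}=\tfrac12\|v\|_\theta,\qquad \|u^\top\nabla^2h_\theta\,v\|_{L^2(\mu)}\le\tfrac34B\|u\|_\theta\|v\|_\theta .
$$
Let $\Delta=\theta-\theta_\star\ne0$ and $\theta_s=\theta_\star+s\Delta$. By Minkowski's integral inequality and local boundedness, $s\mapsto\|v\|_{\theta_s}$ is Lipschitz. Its derivative is at most $\frac32B\|v\|_{\theta_s}\|\Delta\|_{\theta_s}$ in absolute value.

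Taking $v=\Delta$ gives $1/\|\Delta\|_{\theta_s}\ge1/\|\Delta\|_\star-\frac32B\ge0.85/\|\Delta\|_\star$. Integrating the logarithmic derivative for general $v$ now proves (a).

By Taylor's formula and (a), the remainder in (b) is at most $\frac38e^{0.4}B\|\theta'-\theta\|_\star^2$. Expanding $\|h_{\theta'}\|_{L^2(\mu)}^2=1$ to first order gives $\mathbb E_\theta S_\theta=0$, since the feasible directions span $\mathbb R^p$.

Integrating $\nabla h$ along a segment gives the upper bound in (c). The lower bound follows from (b) at $\theta_\star$, because $\frac12-\frac1{10}\ge\frac13$. ∎

### 3.3 The Exact MLE in Log-Concave Families

In this subsection, the MLE maximizes the likelihood over $\Theta$, or over any closed convex subset containing $\theta_\star$. Each conclusion includes the existence of a maximizer and applies to all maximizers.

**Theorem 3.3.** *Let the family be log-concave and $B$-regular.*

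*(a) If $\mathcal E\subseteq\Theta$ and $m\ge C_\eta B^2(p+1/\delta)$, then the MLE satisfies (1.1).*

*(b) Let*
$$
\Lambda=p\log\Big(e+\frac{B^2p^2}{m\delta}\Big)+\log\frac1\delta .
$$
*If $m\ge CB^2\Lambda$, then $m\|\hat\theta-\theta_\star\|_\star^2\le C\Lambda$ with probability at least $1-\delta$.*

**Remark 3.4.** The set $\Theta$ may be unbounded, and $T$ enters the conditions only through $B$. For $m\ge B^2p$ we have $\Lambda\le Cp\log(ep/\delta)$. If $\mathcal E\subseteq\Theta$ and $m\ge100B^2p$, comparing volumes gives $\mathcal N_{\max}\ge(2\sqrt{2p}/\delta)^p$. In that case (b) is at least as strong as (3.1) at every confidence level, up to a constant.

For the proofs, change coordinates so that $\theta_\star=0$ and $\mathcal I(\theta_\star)=I_p$. Expectations are under $p_0$. Write $S=S_0$ and $L(u)=m\mathbb P_m\log(p_u/p_0)$. For $u\in\Theta\cap\mathcal E$, Proposition 3.2 gives
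$$
g:=\frac{h_u}{h_0}-1=a+R,\qquad a=\tfrac12\langle u,S\rangle,\qquad \|R\|_{L^2}\le B\|u\|^2,\qquad \mathbb Eg^2=-2\mathbb Eg=d_H^2(u,0). \tag{3.3}
$$

The main step compares the MLE with the average score. It uses no upper bound on the empirical Hessian.

**Proposition 3.5.** *Let the family be log-concave and $B$-regular, with $\mathcal E\subseteq\Theta$. Suppose $0<\beta\le1/25$, $0<r\le\beta/B$, and $y:=\beta^3m/B^2\ge p\log(2/\beta)$. With probability at least $1-6e^{-y}$,*
$$
\|\mathbb P_mS\|<(1-C\sqrt\beta)\,r\quad\Longrightarrow\quad\|\hat\theta\|\le r .
$$

*Proof.* The function $D_u=\langle u,S\rangle-\log(p_u/p_0)$ is convex in $u$, nonnegative, and zero at $u=0$. Set $\tau=B^2r^2/\beta$, so that $\tau/\beta\le1$.

**Step 1: Truncated means.** We claim that
$$
\big|\mathbb E(D_u\wedge b)-\tfrac12\|u\|^2\big|\le C\beta r^2\qquad(\|u\|\le2r,\ \tau\le b\le1). \tag{3.4}
$$
In (3.3) we have $\|a\|_{L^2}\le r$, $\|a\|_{L^4}^2\le Br^2$ and $\|R\|_{L^2}\le4Br^2$. Put $Y=a^2-2R$ and $V=a^2+|R|$. Then
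$$
\mathbb EY=\tfrac14\|u\|^2+d_H^2(u,0)=\tfrac12\|u\|^2+O(Br^3),\qquad \mathbb EV^2\le25B^2r^4 .
$$
Also $D_u=-2R+2(g-\log(1+g))$. Let $G=\{V\le cb\}$ with $c$ small. On $G$ we have $|g|\le1/2$, and expanding the logarithm gives
$$
|D_u-Y|\le C(|a|^3+|aR|+R^2),\qquad D_u\le CV\le b.
$$
By Cauchy–Schwarz, $\mathbb E|D_u-Y|\mathbf 1_G\le CBr^3\le C\beta r^2$. The complement contributes at most
$$
\mathbb E(b+2V)\mathbf 1_{G^c}\le C\,\mathbb EV^2/b\le C\beta r^2.
$$
This proves (3.4).

**Step 2: A uniform estimate.** Let $\xi$ be uniform on the centered ball of radius $r$. For $\|u\|\le r$ and every trajectory,
$$
\mathbb E_\xi\big[D_{(1-\beta)u+\beta\xi}\wedge\tau\big]-\beta\,\mathbb E_\xi\big[D_\xi\wedge(\tau/\beta)\big]\ \le\ D_u\wedge\tau\ \le\ \mathbb E_\xi\big[D_{u+\beta\xi}\wedge2\tau\big]. \tag{3.5}
$$
The left inequality follows from $D_{(1-\beta)u+\beta\xi}\le D_u+\beta D_\xi$ and subadditivity of $x\mapsto x\wedge\tau$. For the right one, use $D_u\le\frac12(D_{u+\beta\xi}+D_{u-\beta\xi})$, the symmetry of $\xi$, and
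$$
\tfrac{x+x'}2\wedge\tau\le\tfrac12(x\wedge2\tau)+\tfrac12(x'\wedge2\tau)\qquad(x,x'\ge0).
$$

Apply Lemma A.1 to $D_u\wedge b$ for each $b\in\{\tau,2\tau,\tau/\beta\}$, with $\lambda=\beta$ and the uniform prior on the ball of radius $2r$. Each averaging law in (3.5) has relative entropy at most $p\log(2/\beta)\le y$. With probability $1-6e^{-y}$, all the corresponding empirical averages differ from their means by at most
$$
C\beta r^2+\frac{2by}{\beta m}=\Big(C+\frac{2b}\tau\Big)\beta r^2.
$$
The term with $b=\tau/\beta$ carries a factor $\beta$ in (3.5). Together with (3.4), this gives
$$
\sup_{\|u\|\le r}\big|\mathbb P_m(D_u\wedge\tau)-\tfrac12\|u\|^2\big|\le C\beta r^2. \tag{3.6}
$$

**Step 3: Radial comparison.** Let $\|u\|=r$ and $u'=(1-\sqrt\beta)u$. Since $D_u\ge D_{u'}$, truncation can only reduce their difference. By (3.6),
$$
\mathbb P_m(D_u-D_{u'})\ge\mathbb P_m(D_u\wedge\tau-D_{u'}\wedge\tau)\ge\sqrt\beta\,(1-C\sqrt\beta)r^2 .
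$$
Therefore
$$
L(u)-L(u')\le m\sqrt\beta\,r\big(\|\mathbb P_mS\|-(1-C\sqrt\beta)r\big)<0 .
$$
By concavity, every feasible point $su$ with $s\ge1$ has lower likelihood than the feasible point $u'$. Hence the maximum is attained, and only inside the ball of radius $r$. ∎

*Proof of Theorem 3.3.* **(a)** Take $r^2=(1+\eta)q/m$. By Lemma A.3, $m\|\mathbb P_mS\|^2\le(1+\eta/2)q$ except with probability $(1-c_\eta)\delta$.

Choose $\beta=\beta(\eta)$ small enough that $(1-C\sqrt\beta)\sqrt{1+\eta}>\sqrt{1+\eta/2}$. For large $C_\eta$, the hypotheses of Proposition 3.5 hold and $6e^{-y}\le c_\eta\delta$. This proves (a).

**(b)** Let $x=C_1\Lambda$ with $C_1$ a large constant, and let $r^2=x/m$. The condition on $m$ ensures $r\le1/(10B)$. Let $U=\Theta\cap\{\|u\|\le r\}$, let $\xi$ be uniform on $U$, and put
$$
s=\min\Big\{\frac1{30},\Big(\frac{m\delta}{256B^2x^2}\Big)^{1/4}\Big\},\qquad y=5s^2x+2\log(8/\delta).
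$$

Fix $u\in sU$. By (3.3) and Markov's inequality, $\mathbb P(g<-1/2)\le32B^2\|u\|^4\le\delta/(8m)$. Moreover,
$$
\mathbb E\big[(1+g)^{-1}\mathbf 1\{g\ge-\tfrac12\}\big]\le\mathbb E(1-g+2g^2)\le\exp(\tfrac52s^2r^2).
$$
Since $e^{-L(u)/2}=\prod_i(1+g(z^{(i)}))^{-1}$, these bounds give $\mathbb P(L(u)<-y)\le\delta/4$. By Fubini and Markov, with probability $1-\delta/2$,
$$
\mathbb P_\xi\big(L(s\xi)\ge-y\big)\ge1/2. \tag{3.7}
$$

Next, $\mathbb Ee^{L(w)/2}=(1-d_H^2(w,0)/2)^m$. By Proposition 3.2(c) and Markov, with probability $1-\delta/2$,
$$
\frac1{\operatorname{vol}U}\int_{U\cap\{\|w\|\ge r/4\}}e^{L(w)/2}\,dw\le\frac2\delta e^{-x/288}. \tag{3.8}
$$

Suppose both events hold and $L\ge0$ at some point of $\Theta$ with norm at least $r$. By concavity, $L(u)\ge0$ for some $u\in U$ with $\|u\|=r$. The point $w=(u+s\xi)/2$ lies in $U$, has norm at least $r/4$, and satisfies $L(w)\ge L(s\xi)/2$.

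By (3.7), the left side of (3.8) is then at least $\frac12(s/2)^pe^{-y/4}$. Rearranging,
$$
\frac x{480}\le p\log\frac2s+\frac32\log\frac8\delta\le C\Lambda+\frac p2\log\frac xp\le(C+\log C_1)\Lambda.
$$
This is false for large $C_1$. Thus $\{L\ge0\}$, which contains $0$, is a compact subset of the ball of radius $r$. The claim follows. ∎

### 3.4 General Families via Localization along Prefixes

Without concavity, distant parameters can have almost the same trajectory law. We exclude them by examining short prefixes first.

Fix horizons $t_0<\dots<t_K=T$. Let $d_k$ be the Hellinger distance between laws of $z_{1:t_k}$, and let $\mathcal I_k$ be the Fisher information of this prefix at $\theta_\star$. By data processing, $d_k\le d_{k+1}$.

**Definition 3.6.** The horizons form a *$(B,\Gamma,\gamma_0)$-ladder*, with $\Gamma\ge1$ and $\gamma_0>0$, if the following hold.

1. Each prefix family satisfies the assumptions of Section 3.1 and is $B$-regular. Write $\mathcal E_k$ for its ellipsoid.
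2. $\mathcal I_{k+1}\preceq\Gamma\mathcal I_k$ for $k<K$.
3. Every $\theta\in\Theta$ with $d_0(\theta,\theta_\star)\le\gamma_0$ lies in $\mathcal E_0$.

Put $\gamma=\min\{\gamma_0,1/(30B\sqrt\Gamma)\}$. Let $\mathcal N$ be the largest size of an $m^{-1/2}$-separated subset of $(\Theta\setminus\mathcal E_0,d_0)$. Both $\gamma_0$ and $\mathcal N$ concern only the shortest prefix.

**Theorem 3.7.** *In each of the following cases, there is an estimator satisfying (1.1).*

*(a) The horizons form a $(B,\Gamma,\gamma_0)$-ladder, and*
$$
m\ge C_\eta\,\gamma^{-2}\Big(p+\log\frac{(K+1)(1+\mathcal N)}\delta\Big). \tag{3.9}
$$

*(b) The family is log-concave and $B$-regular, and $m\ge C_\eta B^2p\log(ep/\delta)$.*

*The estimator uses only the data, the model, $\eta$, $\delta$, and the horizons.*

**Remark 3.8.** If the shortest prefix is $(\gamma_1,\gamma_2)$-identifiable, one may take
$$
\gamma_0=\min\Big\{\gamma_1,\ \frac1{10B\gamma_2\lambda_{\max}(\mathcal I_0)^{1/2}}\Big\}.
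$$
With $K=0$ there is no hypothesis on proper prefixes. Then (3.9) is no more demanding than (3.2), up to $C_\eta$, whenever $\log\mathcal N_{\max}\gtrsim p$. The conclusion improves from (3.1) to (1.1). If $\mathcal I_k\asymp t_kI_p$, doubling the horizon gives $\Gamma=O(1)$ and $K=O(\log T)$. In that case $T$ appears in (3.9) only through $\log\log T$.

#### 3.4.1 Propagating Identifiability

**Proposition 3.9.** *On a ladder, suppose $\theta\in\Theta$ and $d_k(\theta,\theta_\star)\le\gamma$. Then $\theta\in\mathcal E_j$ for all $j\le\min\{k+1,K\}$, and $\|\theta-\theta_\star\|_{\mathcal I_k}\le3d_k(\theta,\theta_\star)$.*

*Proof.* We have $d_j(\theta,\theta_\star)\le\gamma$ for all $j\le k$, so $\theta\in\mathcal E_0$. If $\theta\in\mathcal E_j$ with $j\le k$, Proposition 3.2(c) gives $\|\theta-\theta_\star\|_{\mathcal I_j}\le3d_j(\theta,\theta_\star)$. For $j<K$ it follows that
$$
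\|\theta-\theta_\star\|_{\mathcal I_{j+1}}\le3\sqrt\Gamma\,\gamma\le1/(10B).
$$
Induction completes the proof. ∎

This also improves the guarantee for the estimator of [19]. Its squared Hellinger error is $O(\log(\mathcal N_{\max}/\delta)/m)$, so it satisfies (3.1) once $m\gtrsim\gamma^{-2}\log(\mathcal N_{\max}/\delta)$.

#### 3.4.2 A Pilot Estimator

**Proposition 3.10.** *On a ladder, suppose (3.9) holds with a large universal constant. There is an estimator $\tilde\theta\in\Theta$ with $\|\tilde\theta-\theta_\star\|_\star\le C\sqrt{n/m}$ with probability at least $1-\delta$.*

*Proof.* We use the Le Cam–Birgé testing theorem [11, §16.4; 7, App. D]. It says that two convex sets of densities at Hellinger distance $h$ admit an $m$-sample test with both error probabilities at most $e^{-mh^2/2}$.

Hellinger balls are convex. So for two laws at distance $h$, there is a test that errs with probability at most $e^{-mh^2/8}$ whenever the true law is within $h/4$ of one of them.

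**Construction.** Put $y_k=p+\log((K-k+2)^2/\delta)$ and $r_k=2\sqrt{y_k/m}$. The $r_k$ decrease, and (3.9) gives $11r_0\le\gamma$. Fix a maximal $r_k$-separated set $\mathcal S_k$ in $(\Theta,d_k)$. For each pair of its points, fix a test as above, using prefixes of length $t_k$.

Define the candidate sets
$$
\mathcal C_0=\mathcal S_0,\qquad \mathcal C_k=\{\theta\in\mathcal S_k:d_{k-1}(\theta,\theta_{k-1})\le6r_{k-1}\}.
$$
Choose $\theta_k\in\mathcal C_k$ to minimize
$$
\operatorname{crit}(\theta)=\max\{d_k(\theta,\theta'):\theta'\in\mathcal C_k\text{ wins its test against }\theta\},
$$
where $\max\emptyset=0$. If $\mathcal C_k$ is empty or infinite, choose a fixed point of $\Theta$. Output $\tilde\theta=\theta_K$.

**A good event.** Fix $\bar\theta_k\in\mathcal S_k$ with $d_k(\bar\theta_k,\theta_\star)\le r_k$. By Proposition 3.2(c) and a volume bound, at most $(6j+13)^p$ points of $\mathcal S_k\cap\mathcal E_k$ are within $(j+1)r_k$ of $\bar\theta_k$.

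The probability that some point of $\mathcal S_k\cap\mathcal E_k$ at distance at least $4r_k$ from $\bar\theta_k$ beats it is therefore at most
$$
\sum_{j\ge4}(6j+13)^pe^{-j^2y_k/2}\le\Big(\sum_{j\ge4}(6j+13)e^{-j^2/2}\Big)^{y_k}\le e^{-y_k}.
$$
These probabilities sum to at most $\delta/2$.

Points of $\mathcal S_0\setminus\mathcal E_0$ are at distance at least $\gamma-r_0\ge\max\{4r_0,\gamma/2\}$ from $\bar\theta_0$. One of them beats $\bar\theta_0$ with probability at most $\mathcal Ne^{-m\gamma^2/32}\le\delta/2$.

All the sets in these union bounds are deterministic, so the stages may share data. Assume that none of these defeats occurs.

**Induction.** We show that $d_k(\theta_k,\theta_\star)\le5r_k$. For $k\ge1$, the previous stage and $d_{k-1}\le d_k$ give $\bar\theta_k\in\mathcal C_k$. Every candidate satisfies $d_{k-1}(\theta,\theta_\star)\le11r_{k-1}\le\gamma$, so $\mathcal C_k\subseteq\mathcal E_k$ by Proposition 3.9.

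Thus, for every $k\ge0$, the set $\mathcal C_k$ is finite and $\operatorname{crit}(\theta_k)\le\operatorname{crit}(\bar\theta_k)\le4r_k$. If $\theta_k\ne\bar\theta_k$, one of them beats the other. Hence $d_k(\theta_k,\bar\theta_k)\le4r_k$, which closes the induction.

Finally, Proposition 3.9 gives $\|\tilde\theta-\theta_\star\|_\star\le15r_K\le C\sqrt{n/m}$. ∎

#### 3.4.3 A One-Step Correction

Fix $\tilde\theta\in\Theta$ and $\tau>0$. Let $X=\mathcal I(\tilde\theta)^{-1/2}S_{\tilde\theta}$, and let $f_v$ be $\langle v,X\rangle$ clipped to $[-\tau,\tau]$. Define
$$
Z\in\arg\min_{w\in\mathbb R^p}\ \sup_{\|v\|\le1}|\mathbb P_mf_v-\langle v,w\rangle|,\qquad \check\theta=\tilde\theta+\mathcal I(\tilde\theta)^{-1/2}Z.
$$
We take the minimizer of least norm, and set $\check\theta=\tilde\theta$ if $\mathcal I(\tilde\theta)$ is singular.

**Proposition 3.11.** *Let $\varepsilon=\varepsilon(\eta)$ be as in Lemma A.2, and let $r=\sqrt{n/m}$. For every $H\ge1$ there is $\kappa=\kappa(\eta,H)>0$ with the following property. If the family is $B$-regular, $Br\le\kappa^2$, $\|\tilde\theta-\theta_\star\|_\star\le Hr$ and $\tau=\kappa/r$, then*
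$$
\mathbb P\big(m\|\check\theta-\theta_\star\|_\star^2>(1+2\eta)q\big)\le(1-\varepsilon/2)\delta .
$$

*Proof.* Implied constants depend on $\eta$ and $H$, but not on $\kappa$. For small $\kappa$ we have $\tilde\theta\in\mathcal E$. Write $\tilde h=h_{\tilde\theta}$ and $h_\star=h_{\theta_\star}$, with expectations $\tilde{\mathbb E}$ and $\mathbb E$. Put $b=\mathcal I(\tilde\theta)^{1/2}(\theta_\star-\tilde\theta)$.

Proposition 3.2 gives $\|b\|\le2Hr$, $d_H(\tilde\theta,\theta_\star)\le Hr$, and
$$
\big\|h_\star-\tilde h-\tfrac12\langle b,X\rangle\tilde h\big\|_{L^2(\mu)}\le BH^2r^2=O(\kappa r). \tag{3.10}
$$

**Step 1: Few observations are clipped.** For $\|u\|\le2$, the inequality $h_\star^2\le2\tilde h^2+2(h_\star-\tilde h)^2$ yields
$$
\mathbb P(|\langle u,X\rangle|>\tau)\le32B^2/\tau^4+2H^2r^2=O(r^2).
$$
If $\xi$ is uniform on the unit ball, symmetry gives
$$
\mathbf 1\{|\langle v,X\rangle|>\tau\}\le2\,\mathbb P_\xi(|\langle v+\xi,X\rangle|>\tau).
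$$
Apply Lemma A.1 to these indicators, with $\lambda=1$ and the uniform prior on the ball of radius $2$. The law of $v+\xi$ has relative entropy $p\log2$. On an event $A$ of probability at least $1-\varepsilon\delta/2$,
$$
\sup_{\|v\|\le1}\mathbb P_m\mathbf 1\{|\langle v,X\rangle|>\tau\}=O(r^2).
$$
Lemma A.4 then gives, on $A$,
$$
\sup_{\|v\|\le1}|\mathbb P_mf_v-\langle v,Z\rangle|=O(\tau r^2)=O(\kappa r). \tag{3.11}
$$

**Step 2: Moments under the true law.** For unit $v$, regularity gives
$$
|\tilde{\mathbb E}f_v|\le B^2/\tau^3\le\kappa r,\qquad \tilde{\mathbb E}(f_v-\langle v,X\rangle)^2\le B^2/\tau^2\le\kappa^2 .
$$
Hence $\|f_vh_\star-\langle v,X\rangle\tilde h\|_{L^2(\mu)}\le\tau Hr+\kappa=O(\kappa)$. It follows that $\mathbb Ef_uf_v=\langle u,v\rangle+O(\kappa)$ for unit $u,v$.

For the mean, expand
$$
\mathbb Ef_v=\tilde{\mathbb E}f_v+2\int f_v\tilde h(h_\star-\tilde h)\,d\mu+\int f_v(h_\star-\tilde h)^2\,d\mu .
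$$
The last term is at most $\tau H^2r^2=O(\kappa r)$ in absolute value. By (3.10), the middle term equals $\tilde{\mathbb E}[f_v\langle b,X\rangle]+O(\kappa r)=\langle v,b\rangle+O(\kappa r)$. Thus
$$
\mathbb Ef_v=\langle v,b\rangle+O(\kappa r). \tag{3.12}
$$

**Step 3: The quantile.** Put $\psi_v=f_v-\mathbb Ef_v$ and $W=\sqrt m(Z-b)$. Then $|\psi_v|\le2\kappa\sqrt{m/n}$ and $\mathbb E\psi_u\psi_v=\langle u,v\rangle+O(\kappa)$. On $A$, (3.11) and (3.12) give
$$
|\langle v,W\rangle-\sqrt m\,\mathbb P_m\psi_v|=O(\kappa\sqrt n).
$$
For small $\kappa$, Lemma A.2 applies, and $\|W\|^2\le(1+\eta)q$ except with probability $(1-\varepsilon/2)\delta$.

By Proposition 3.2(a), $m\|\check\theta-\theta_\star\|_\star^2\le e^{4H\kappa^2}\|W\|^2$. Reducing $\kappa$ once more finishes the proof. ∎

*Proof of Theorem 3.7.* It suffices to obtain the factor $1+C\eta$ for small $\eta$.

**(a)** Run Proposition 3.10 on $\lceil\eta m\rceil$ trajectories with failure probability $\varepsilon\delta/2$. Condition on its output and apply Proposition 3.11 to the remaining trajectories. The required $H$ depends only on $\eta$. Since $\gamma^{-2}\ge B^2$, condition (3.9) ensures $Br\le\kappa^2$. The failure probabilities sum to at most $\delta$, and splitting the sample costs a factor $1+O(\eta)$.

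**(b)** Compute the MLE $\theta^\circ$ on a first block of $\lceil\eta m\rceil$ trajectories. By Theorem 3.3(b), except with probability $\varepsilon\delta/4$,
$$
\|\theta^\circ-\theta_\star\|_\star\le\rho:=C'_\eta\sqrt{p\log(ep/\delta)/m}\le1/(40B).
$$
By Proposition 3.2(a), the set $\Theta'=\{\theta\in\Theta:\|\theta-\theta^\circ\|_{\theta^\circ}\le2\rho\}$ then contains $\theta_\star$ and lies in $\mathcal E$.

On $\Theta'$, the single horizon $T$ is a ladder with $\mathcal N=0$ and $\gamma=1/(30B)$. Run Proposition 3.10 over $\Theta'$ on a second block of the same size, with failure probability $\varepsilon\delta/4$. Conclude as in (a). ∎

### 3.5 Why a Condition on Prefixes Is Needed

It is suggested in [19, §3.4] that $m\gtrsim T$ is an artifact of the analysis. Section 4 confirms this in concrete models. Under the general hypotheses of that framework, however, the requirement is necessary.

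**Proposition 3.12.** *For each $T\ge2$, there is a family on $\Theta=[-10,10]$ with $\mathcal I(\theta)\equiv T$ that is $2$-regular and $(1/2,3)$-identifiable at every point, and has the following property. If $m\le T/40$, every estimator satisfies $\mathbb P(\|\hat\theta-\theta_\star\|_\star\ge\pi)\ge1/4$ at some $\theta_\star$.*

*Proof.* Let $\omega=\sqrt T$. Take independent observations $z_1\sim N((\theta,0),I_2)$ and
$$
z_t\sim N\big(\omega^{-1}(\cos\omega\theta,\sin\omega\theta),I_2\big),\qquad2\le t\le T.
$$
For the prefix of length $t$, the score is $N(0,t)$ and the Hessian is $N(-t,(t-1)T)$. So this prefix is regular with $B^2=3+(t-1)T/t^2$, which is at most $4$ when $t=T$.

The first observation gives $d_H^2(\theta,\theta')\ge2(1-e^{-(\theta-\theta')^2/8})$, which implies the stated identifiability.

The parameters $0$ and $2\pi/\omega$ differ only in the law of $z_1$. Their $m$-sample KL divergence is $2\pi^2m/T\le1/2$, so their total variation distance is at most $1/2$. Their Fisher-norm distance is $2\pi$. The two-point testing bound proves the claim. ∎

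In this example, the ladder $1,t,2t,4t,\dots,T$ has $\Gamma=t$ and $B^2\le3+T/t$, for any $2\le t\le T$. Thus $B^2\Gamma\le4T$, and the linear dependence on $B^2\Gamma$ in (3.9) cannot be improved in general.

## 4 Case Studies

The first three models come from [19], and the fourth from [12]. In each case it remains only to check the hypotheses of Section 3. We use Rio's inequality [17]: martingale differences satisfy $\|\sum_t\xi_t\|_{L^4}^2\le3\sum_t\|\xi_t\|_{L^4}^2$.

### 4.1 Mixture of Two-State Markov Chains

A hidden fair coin selects $i\in\{0,1\}$. The trajectory starts uniformly on two states and, at each step, stays in place with probability $\theta_i$. Let $\Theta=\{\theta\in[a,1-a]^2:\theta_0\ge\theta_1\}$ with $0<a<1/2$, and assume $\theta_{\star,0}>\theta_{\star,1}$.

**Theorem 4.1.** *There are $t_0=t_0(a,\theta_\star)\ge3$ and $C=C(a,\theta_\star,\eta)$ such that (1.1) is attained whenever $T\ge t_0$ and $m\ge C\log(\log(T)/\delta)$.*

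**Comparison to existing results.** The result in [19, §4.1] has the same condition on $T$. It requires $m\gtrsim T\log(T/\delta)$ and loses a logarithm in the error.

*Proof.* We use two results from [19, §4.1.1]. First, for $t\ge t_0$, the information of $z_{1:t}$ lies between $\frac14$ and $\frac34$ times $\operatorname{diag}\big((t-1)/(\theta_i(1-\theta_i))\big)$, on a neighborhood of $\theta_\star$ independent of $t$. Second, prefixes of length at least three are identifiable, with constants depending only on $\theta_\star$.

Let $S^c$ and $H^c$ be the score and Hessian when the coin is observed. The stay indicators are conditionally i.i.d., so $\mathbb E\|S^c\|^4\le Ct^2$ and $\|H^c\|_{\rm op}\le Ct$.

The mixture has score $\mathbb E[S^c\mid z]$ and Hessian $\mathbb E[H^c\mid z]+\operatorname{Cov}(S^c\mid z)$. Jensen's inequality gives regularity with $B=C$, where we enlarge $B$ so that the ellipsoids lie in the neighborhood above.

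The doubling ladder from $t_0$ has $\Gamma\le C$, $\gamma_0\ge1/C$ and $\log(1+\mathcal N)\le C\log(2m)$. Apply Theorem 3.7(a), absorbing the last term into the constant. ∎

### 4.2 Linear Dynamics with General Product Noise

Let $z_1=w_0$ and $z_{t+1}=Az_t+w_t$ in $\mathbb R^d$, with $T\ge2$ and $p=d^2$. The noise coordinates are i.i.d. with known density $e^{-\phi}$, where $\phi\in C^2$. Assume that $w$ and $\phi'(w)$ are centered, with finite variances $\sigma^2$ and $J$. Assume also that, for some $M\ge3$,
$$
\mathbb Ew^4\le M\sigma^4,\qquad\mathbb E\phi'(w)^4\le MJ^2,\qquad\mathbb E\phi''(w)^2\le MJ^2 .
$$

**Theorem 4.2.** *(a) If $\phi$ is convex, the unconstrained MLE satisfies (1.1) for every $A_\star$ and every $T$, once $m\ge C_\eta M^2(d^2+1/\delta)$.*

*(b) For general $\phi$ and $\Theta=\{\|A\|_F\le R\}$ with $R\ge1$, the bound (1.1) is attained once*
$$
m\ge C_{\eta,\phi}\,(1+\|A_\star\|_{\rm op}^2)\big(d^2\log(2Rm)+\log(T/\delta)\big).
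$$

**Comparison to existing results.** No stability is assumed. For unstable systems, the bound of [19, §4.2] loses a factor $T$, and its sample requirement involves moments that grow exponentially in $T$. For Gaussian least squares, the optimal order is already reached at $m\gtrsim d$ [20]. We do not recover that smaller threshold.

*Proof.* Linear combinations of independent centered variables with kurtosis at most $M$ also have kurtosis at most $M$, since $M\ge3$. Each coordinate of $Vz_t$ is such a combination. Hence
$$
(\mathbb E\|Vz_t\|^4)^{1/2}\le\sqrt M\,\mathbb E\|Vz_t\|^2\qquad\text{for all }A,V,t.
$$
The score in direction $V$ is the martingale $\sum_{t<T}\langle Vz_t,\phi'(w_t)\rangle$, so $\|V\|_A^2=J\sum_{t<T}\mathbb E\|Vz_t\|^2$. By Rio's inequality, its squared $L^4$ norm is at most $3M\|V\|_A^2$.

The Hessian form is $-\sum_{t,j}\phi''(w_{tj})(Vz_t)_j^2$. Its $L^2$ norm is at most $M\|V\|_A^2$ by Minkowski's inequality. Thus $B=3M$ works at every parameter and horizon, and Theorem 3.3 proves (a).

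For (b), use the ladder $2,3,\dots,T$. The covariances $\Sigma_t=\sigma^2\sum_{j<t}A_\star^j(A_\star^j)^\top$ satisfy $\Sigma_{t+1}\preceq(1+\|A_\star\|_{\rm op}^2)\Sigma_t$. So we may take $\Gamma=2+\|A_\star\|_{\rm op}^2$.

Let $\alpha(y)$ be the Hellinger affinity between $w$ and $w+y$. It is continuous, less than one for $y\ne0$, and vanishes at infinity. Fatou's lemma gives $\liminf_{y\to0}(1-\alpha(y))/y^2\ge J/8$. Therefore $\alpha(y)\le e^{-c_\phi(y^2\wedge1)}$. With $\Delta=A-A_\star$,
$$
d_0^2(A,A_\star)=2\,\mathbb E\Big[1-\prod_j\alpha((\Delta z_1)_j)\Big]\ge c_\phi'\,\mathbb E(\|\Delta z_1\|^2\wedge1)\ge c_\phi''(\|\Delta\|_F^2\wedge1),
$$
where the last step is the Paley–Zygmund inequality.

The information of the first transition is $J\sigma^2I$ at every $A$. Hence $\gamma_0\ge c_\phi$ and $\log(1+\mathcal N)\le C_\phi d^2\log(2Rm)$. Apply Theorem 3.7(a). ∎

### 4.3 Non-Monotonic Sinusoidal Dynamics

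Let $z_1=w_0$ and $z_{t+1}=\sin(Az_t)+w_t$, with independent $w_t\sim N(0,\sigma^2I_d)$. Take $\Theta=\{\|A\|_F\le R\}$ with $R\ge1$, and assume every row of $A_\star$ has norm at least $a>0$. Constants in this subsection may depend on $a$ and $\sigma$.

**Theorem 4.3.** *For every $T\ge2$, the bound (1.1) is attained once*
$$
m\ge C_\eta\,d^2\big(d^2\log(2Rm)+\log(\log(2T)/\delta)\big).
$$

**Comparison to existing results.** The requirement in [19, §4.3] is $m=\tilde\Omega(d^{11}T)$ with $T\gtrsim d^2$, and its error bound has an extra logarithm.

*Proof.* We use two results from [19, App. D].

- For standard Gaussian $g$, we have $\mathbb P(|\cos(sg+b)|\le x)\le Cx\max\{1,1/s\}$ for all $s,x>0$ and $b\in\mathbb R$.
- The prefix $z_{1:2}$ is $(c,C\sqrt d)$-identifiable.

Consider $A$ whose rows $A_j$ have norm at least $a/2$. For a direction $V$, let $Y_{tj}=\langle V_j,z_t\rangle$. Given the past, $Y_{tj}$ is Gaussian, with second moment between $\sigma^2\|V_j\|^2$ and $(d+\sigma^2)\|V_j\|^2$. Its conditional fourth moment is at most three times the square of its conditional second moment. Thus
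$$
\mathbb EY_{tj}^4\le3(1+d/\sigma^2)(\mathbb EY_{tj}^2)^2 .
$$
Choose a constant $x$ so that $|\cos\langle A_j,z_t\rangle|\le x$ has conditional probability at most $1/12$. Conditional Cauchy–Schwarz gives $\mathbb E[\cos^2\langle A_j,z_t\rangle\,Y_{tj}^2]\ge\frac12x^2\,\mathbb EY_{tj}^2$.

The score and the Hessian form in direction $V$ are
$$
\sigma^{-2}\sum_{t,j}\cos\langle A_j,z_t\rangle\,Y_{tj}w_{tj},\qquad-\sigma^{-2}\sum_{t,j}\big(\cos^2\langle A_j,z_t\rangle+w_{tj}\sin\langle A_j,z_t\rangle\big)Y_{tj}^2 .
$$
Hence $\|V\|_A^2\asymp\sum_{t,j}\mathbb EY_{tj}^2$, and the information at horizon $t\ge2$ lies between $ctI$ and $CdtI$. The inequalities of Rio and Minkowski give regularity with $B=C\sqrt d$. For large $C$, the row condition holds throughout each ellipsoid.

The doubling ladder from $t_0=2$ has $\Gamma\le Cd$. The information of $z_{1:2}$ is at most $I$ at every $A$. So $\gamma_0\ge c/d$ by Remark 3.8, and $\log(1+\mathcal N)\le Cd^2\log(2Rm)$. Since $\gamma^{-2}\le Cd^2$, Theorem 3.7(a) applies. ∎

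### 4.4 Poisson Regression with Gaussian Design

Theorem 3.3 also gives an improvement when $T=1$. Let $X\sim N(0,I_p)$, and let $Y$ given $X$ be Poisson with mean $\lambda=e^{\langle\theta,X\rangle}$.

**Theorem 4.4.** *The unconstrained MLE satisfies (1.1) once $m\ge C_\eta e^{\|\theta_\star\|^2}(p+1/\delta)$.*

**Comparison to existing results.** Lerasle and Roche [12] identify $e^{\|\theta_\star\|^2}p$ as the relevant sample size. At fixed confidence, their Theorem 2.2 gives excess risk $O(p/m)$ under a condition at least as strong as $m\gtrsim e^{(1+1/\epsilon)\|\theta_\star\|^2/2}p^{1+\epsilon}$, for some $\epsilon\in(0,1)$.

Theorem 4.4 removes $\epsilon$ and gives the exact constant, at the price of an additive $1/\delta$. It also controls the excess risk. The population Hessian is $\mathcal I(\theta)$, so Proposition 3.2(a) bounds that risk by $\frac12e^{4B\|\hat\theta-\theta_\star\|_\star}\|\hat\theta-\theta_\star\|_\star^2$.

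*Proof.* The family is log-concave, with score $(Y-\lambda)X$ and Hessian $-\lambda XX^\top$. Gaussian tilting gives
$$
\mathcal I(\theta)=e^{\|\theta\|^2/2}(I+\theta\theta^\top),\qquad \mathbb E\lambda^k\langle v,X\rangle^4\le3k^4e^{(k^2/2-1)\|\theta\|^2}\|v\|_\theta^4\quad(k=1,2).
$$
Since $\mathbb E[(Y-\lambda)^4\mid X]=\lambda+3\lambda^2$, both normalized moments are at most $147e^{\|\theta\|^2}$.

On $\mathcal E$, the vector $\Delta=\theta-\theta_\star$ satisfies $\|\Delta\|^2+\langle\Delta,\theta_\star\rangle^2\le0.01$. Hence $\|\theta\|^2\le\|\theta_\star\|^2+0.21$. Apply Theorem 3.3(a) with $B^2=200e^{\|\theta_\star\|^2}$. ∎

## 5 Conclusion

The moment conditions behind Hellinger localization are enough to reach the asymptotic error quantile at finite sample sizes. When they hold along a ladder of prefixes, the number of trajectories needed is almost independent of the horizon. Several questions remain.

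(a) *Small failure probabilities for the MLE.* Theorem 3.3(a) needs $m\gtrsim B^2/\delta$. We have not determined whether the MLE itself requires this for the sharp constant.

(b) *Computation.* The estimator of Theorem 3.7 uses exponentially large nets. An efficient version for non-concave families is open.

(c) *Constants and geometry.* We have not made $C_\eta$ explicit. We also assume a convex parameter set, whereas [19] permits star-convex sets for non-concave families.

(d) *Misspecification.* All our results assume that the data law belongs to the model.

## A Additional Results for the General Framework

Here $\mathbb P_m$ averages over $m$ i.i.d. observations, and indexed families of functions are jointly measurable. The first lemma is the standard PAC-Bayesian inequality.

**Lemma A.1.** *Let $0\le f_u\le b$ and $\mathbb Ef_u\le M$ for all $u$. Fix a prior $\pi$, $\lambda\in(0,1]$ and $y>0$. With probability at least $1-2e^{-y}$, every probability measure $\nu$ satisfies*
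$$
\Big|\int(\mathbb P_mf_u-\mathbb Ef_u)\,d\nu(u)\Big|\le\lambda M+\frac{b\,(\mathrm{KL}(\nu\|\pi)+y)}{\lambda m}.
$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{\pm\lambda(f_u-\mathbb Ef_u)/b}\le e^{\lambda^2M/b}$. For each sign, multiply over the observations, integrate against $\pi$, and apply Markov's inequality. Conclude with $\int F\,d\nu\le\mathrm{KL}(\nu\|\pi)+\log\int e^F\,d\pi$. ∎

**Lemma A.2.** *For every $\eta$ there is $\varepsilon=\varepsilon(\eta)\in(0,\eta/20]$ with the following property. Suppose the functions $\psi_v$, indexed by unit vectors, satisfy*
$$
\mathbb E\psi_v=0,\qquad|\psi_v|\le\varepsilon\sqrt{m/n},\qquad|\mathbb E\psi_u\psi_v-\langle u,v\rangle|\le\varepsilon .
$$
*Suppose a random vector $W$ satisfies $\sup_v|\langle v,W\rangle-\sqrt m\,\mathbb P_m\psi_v|\le\varepsilon\sqrt n$ on an event $A$. Then*
$$
\mathbb P\big(A\cap\{\|W\|^2>(1+\eta)q\}\big)\le(1-\varepsilon)\delta .
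$$

*Proof.* Put $\alpha=\eta/10$, and let $q_0=q_0(\eta)$ be large.

**Case $q\ge q_0$.** Let $s^2=(1+\alpha)q-p$. Since $p\le q+C\sqrt q$, we have $\alpha q/2\le s^2\le2q$. For $v$ uniform on the unit sphere, define $\Phi(t)=\mathbb E_ve^{stv_1}$. The function $\log\Phi$ is convex, increasing on $[0,\infty)$, and zero at $0$.

Since $|s\psi_v/\sqrt m|\le C\varepsilon$, we have $\mathbb Ee^{s\psi_v/\sqrt m}\le e^{(1+C\varepsilon)s^2/(2m)}$. Multiplying over the observations and averaging over $v$ gives
$$
\mathbb E[\mathbf 1_A\Phi(\|W\|)]\le e^{s^2/2+C\varepsilon q}. \tag{A.1}
$$

Let $g\sim N(0,I_p)$ be independent of $v$, and let $t^2=(1+2\alpha)q$. The variable $\|g+sv\|^2$ has mean $(1+\alpha)q$ and variance at most $8q$. So it lies in $[q,t^2]$ with probability at least $1/2$.

The density of $g+sv$ relative to $g$ is $w\mapsto e^{-s^2/2}\Phi(\|w\|)$. Hence $1/2\le e^{-s^2/2}\Phi(t)\,\delta$. In particular $\Phi(t)\ge e^{s^2/2}$, and convexity gives
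$$
\Phi((1+\alpha)t)\ge\Phi(t)^{1+\alpha}\ge\frac{e^{(1+\alpha)s^2/2}}{2\delta}.
$$
By (A.1) and Markov's inequality,
$$
\mathbb P\big(A\cap\{\|W\|>(1+\alpha)t\}\big)\le2\delta\,e^{C\varepsilon q-\alpha^2q/4}\le\delta/2,
$$
provided $\varepsilon\le\alpha^2/(8C)$ and $q_0$ is large. This suffices, because $(1+\alpha)^2t^2\le(1+\eta)q$.

**Case $q<q_0$.** Now $p$ and $1/\delta$ are bounded in terms of $\eta$. Suppose there were counterexamples with $\varepsilon\to0$. Pass to a subsequence along which $p$ is constant and $\delta\to\delta_0>0$.

Consider $V=(\sqrt m\,\mathbb P_m\psi_{e_j})_{j\le p}$. Its independent centered summands have norm at most $\varepsilon$, and its covariance tends to $I_p$. By Lindeberg's theorem, $V$ converges in law to $N(0,I_p)$.

On $A$ we have $\|W-V\|\le\varepsilon\sqrt{pn}\to0$. The probability in question therefore has limit superior at most $\mathbb P(\|g\|^2\ge(1+\eta)\chi_p^2(\delta_0))<\delta_0$. This is a contradiction. ∎

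**Lemma A.3.** *Let $S$ be centered with identity covariance, and suppose $\mathbb E\langle v,S\rangle^4\le B^2$ for unit $v$. If $m\ge C_\eta B^2/\delta$, then*
$$
\mathbb P\big(m\|\mathbb P_mS\|^2>(1+\eta)q\big)\le(1-\varepsilon/2)\delta,
$$
*where $\varepsilon$ is as in Lemma A.2.*

*Proof.* Put $\zeta=(B^2/m)^{1/8}$. Then $\zeta^8\le\delta/C_\eta$, so $\zeta$ is as small as we need and $\log(2/\delta)\le8\log(1/\zeta)$.

Let $Y=S\,\mathbf 1\{\|S\|\le\zeta\sqrt{mp}\}$. Minkowski's inequality gives $\mathbb E\|S\|^4\le B^2p^2$, and hence
$$
\mathbb P(Y\ne S)\le\zeta^4/m,\qquad\sqrt m\,\|\mathbb EY\|\le\zeta^5\sqrt p,\qquad0\preceq I-\operatorname{Cov}Y\preceq2\zeta^6p\,I .
$$
Let $A$ be the event that at most one observation has $Y\ne S$, and that none has $\|S\|>\frac\varepsilon2\sqrt{mp}$. Then $\mathbb P(A^c)\le\zeta^8(1+16\varepsilon^{-4})\le\varepsilon\delta/2$.

Set $W=\sqrt m\,\mathbb P_mS$ and $V=\sqrt m(\mathbb P_mY-\mathbb EY)$. On $A$ we have $\|W-V\|\le\varepsilon\sqrt p$.

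**Case $p\le\zeta^{-1/2}$.** For small $\zeta$, we have $2\zeta\sqrt{pn}\le\varepsilon$ and $2\zeta^6p\le\varepsilon$. Lemma A.2 applies with $\psi_v=\langle v,Y-\mathbb EY\rangle$ and proves the claim.

**Case $p>\zeta^{-1/2}$.** We use Bousquet's inequality [3] in the following form. If $V$ is a sum of i.i.d. centered vectors of norm at most $b$, and $\operatorname{Cov}V\preceq I$, then with probability at least $1-e^{-y}$,
$$
\|V\|\le\mathbb E\|V\|+\sqrt{2y(1+2b\,\mathbb E\|V\|)}+by/3 .
$$
Here $b=2\zeta\sqrt p$ and $\mathbb E\|V\|\le\sqrt p$. Take $y=\log(2/\delta)$. With probability $1-\delta/2$,
$$
\|V\|\le\sqrt p\,\Big(1+\sqrt{2y(\zeta^{1/2}+4\zeta)}+\zeta y\Big)\le(1+\varepsilon)\sqrt p .
$$
Also $q\ge p-\sqrt{2p}\ge(1-\varepsilon)p$. Since $\varepsilon\le\eta/20$, we get $\|W\|^2\le(1+\eta)q$ except with probability $(1+\varepsilon)\delta/2\le(1-\varepsilon/2)\delta$. ∎

**Lemma A.4.** *Fix $x_1,\dots,x_m\in\mathbb R^p$. Let $F(v)$ be the average of the numbers $\langle v,x_i\rangle$ after clipping to $[-\tau,\tau]$. Suppose that, for every $\|v\|\le1$, at most $N$ of these numbers exceed $\tau$ in absolute value. Then*
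$$
\min_w\sup_{\|v\|\le1}|F(v)-\langle v,w\rangle|\le15\,\tau N/m .
$$

*Proof.* Let $Z$ attain the minimum $\Delta$, and put $G(v)=F(v)-\langle v,Z\rangle$. The function $G$ is continuous and odd.

The compact set $\{\|v\|\le1:G(v)=\Delta\}$ contains $0$ in its convex hull. Otherwise, moving $Z$ slightly in a separating direction would lower the supremum.

Draw $v_1,\dots,v_4$ independently from a mean-zero law on this set, and put $u=\frac12\sum_jv_j$. Since $\mathbb E\|u\|^2\le1$, some realization has $\|u\|\le1$. For that realization,
$$
\Delta\le2\Delta-G(u)=\tfrac12\sum_{j=1}^4F(v_j)-F(u).
$$
An observation that is unclipped in all five directions contributes zero to the right side. There are at most $5N$ other observations, and each contributes at most $3\tau/m$. ∎
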